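# A random shift is enough for Halton, Sobol', Faure and Niederreiter points, with application to stochastic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** One uniform shift modulo 1 is the cheapest way of randomizing a quasi-random sequence. We ask whether it gives almost sure convergence, without any smoothness, for the sequences used in practice. We show that in every dimension the shifted Halton, Sobol', Faure and Niederreiter sequences (i) satisfy a maximal inequality and the strong law of large numbers for all square-integrable functions, (ii) make the nearest neighbor rule universally consistent, (iii) give almost surely convergent dynamic programming, even with the same shift at all time steps. Low discrepancy alone does not imply (i). The proof is arithmetic: Weyl sums decay exponentially in the number of "breaks" in the digits of the frequency.

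## 1 Introduction to randomly shifted sampling

Let $D=[0,1)^d$, with addition modulo 1. A randomly shifted sampler [CP76] has two ingredients:

- a deterministic, well distributed sequence $y_0,y_1,\dots$ in $D$;
- a single uniform random vector $s\in D$.

It queries the target at the points $x_n=y_n+s$. Teytaud, Gelly and Mary [TGM] propose it as a compromise, meant to keep quasi-random rates on smooth targets and to converge almost surely on all measurable ones. Their argument rests on a strong law for the averages
$$A_Nf(s)=\frac1N\sum_{n<N}f(y_n+s).$$

### 1.1 Limitations of discrepancy arguments

Lemma 2.5 of [TGM] asserts this strong law for all indicator functions, under hypotheses on discrepancy and dispersion only. Its proof approximates a Borel set from inside and outside by finitely many rectangles, which is possible only for Jordan measurable sets.

The lemma is false in this generality. An arbitrarily small perturbation makes the points rationally independent, and then some indicator has averages that diverge almost everywhere ([ABJ+96]; the phenomenon goes back to [Rud64]). Theorem 2.4 of [TGM], on universal consistency, is therefore left without proof. This is so even for the Niederreiter sequence, which is the one used in their experiments.

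### 1.2 Limitations of known strong laws

- Riemann integrable functions need no shift. Certain singularities of prescribed form can also be handled [Owe06].
- Group structure helps. Birkhoff's theorem covers $y_n=n\alpha$. Jessen's theorem [Jes34] covers nested grids, and hence the classical sequences when $d=1$.
- Owen and Rudolf [OR21] prove a strong law in $L^p$, $p>1$, for nested uniform scrambling, which draws new randomness for every point. They use an $O(1/N)$ variance bound. Discussing lattices, they note that random shifts have no such bound and would require another method.
- For random shifts, Hofstadler and Rudolf [HR23] prove convergence in mean and in probability. Their almost sure results again need the variance bound.

To our knowledge, almost sure convergence for the classical sequences with $d\ge2$ was unknown even for indicator functions.

### 1.3 Why the classical sequences are difficult

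Their first $N$ points are a sparse subset of a grid with about $N^d$ points, and are not a subgroup of it. A usual remedy is to compare $A_N$ with the average over the whole grid, through a square function. This fails here.

Take the two-dimensional Sobol' sequence and a power of two $Q$. By Lucas' theorem, the two coordinates of $y_n$ have the same $Q$-th digit for all $n<2^{2Q-1}$. Let $f$ be the indicator of the set where $2^{Q-1}x\in[\frac14,\frac12)\times[\frac34,1)$ modulo 1. For every $Q<m<2Q$, the grid average of $f$ is $1/16$, while $A_{2^m}f$ vanishes on a set of measure $1/16$. The square function is therefore unbounded on $L^2$.

### 1.4 Overview of results

We answer three questions.

- *Does one shift of a classical sequence obey the strong law?* Yes, for every $f\in L^2$ and along all sample sizes (theorem 2.2).
- *Does the conclusion of [TGM] hold for these sequences?* Yes, with the nearest neighbor rule that they use (theorem 2.3).
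- *Can the same shift be reused throughout dynamic programming?* Yes, when transitions have densities (theorem 3.1).

Several tools are borrowed. Chaining along the jumps of a vector-valued martingale comes from Lépingle [Lép76] and Bourgain [Bou89]. Lemma 2.6 is a variant of Bonami's inequality [Bon70]. Repeated differencing is due to Gowers [Gow01]; see [TZ12] for finite fields, [FK19] for digital functions in one base, and [MR10] for the control of carries. The new ingredients are the criterion of lemma 2.5 and the Weyl sum estimates of lemmas 2.7–2.9.

## 2 Mathematical results

We write $e(t)=e^{2\pi it}$, $e_k(x)=e(k\cdot x)$, and $\|t\|$ for the distance from $t$ to $\mathbb Z$. We put $\Delta_hg(n)=g(n+h)\overline{g(n)}$. For a tuple $h$, $\Delta_h$ is the composition of these operators. Constants $C$ may change from line to line, and depend only on the sequence.

**Definition 2.1** *A sequence is **classical** if it belongs to one of two families.*

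- ***Halton sequences** [Hal60]. The bases $b_1,\dots,b_d\ge2$ are pairwise coprime. If $n=\sum_pn_pb_j^p$ in base $b_j$, then $y_{n,j}=\sum_pn_pb_j^{-p-1}$.*
- ***Niederreiter-type sequences.** Let $b$ be prime, let $\mathbb F=\{0,\dots,b-1\}$ be the field with $b$ elements, and let $V_r\subset\mathbb F[X]$ be the polynomials of degree less than $r$. Identify $n=\sum n_pb^p$ with $\sum n_pX^p$. Let $P_1,\dots,P_d$ be pairwise coprime monic polynomials of degrees $r_j\ge1$, and expand $n=\sum_in^{(j,i)}P_j^i$ with $n^{(j,i)}\in V_{r_j}$. The base $b$ digits of $y_{n,j}$ in positions $ir_j+1,\dots,(i+1)r_j$ are the image of $n^{(j,i)}$ under a fixed linear bijection $V_{r_j}\to\mathbb F^{r_j}$.*

The second description is essentially Tezuka's [Tez93]. It includes the following sequences.

- Faure's [Fau82]: take $P_j=X-(j-1)$.
- Sobol's [Sob67], with any admissible initial direction numbers. The recurrence says that multiplying $n$ by $P_j$ shifts the digits of $y_{n,j}$ by $r_j$ places. The initial numbers define the bijection.
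- Niederreiter's in a prime base [Nie92]. The bijection sends $A$ to the coefficients of $X^{-1}$ in $AX^u/P_j$, for $0\le u<r_j$.

By the Chinese remainder theorem, classical sequences are uniformly distributed, and their first $N$ points meet every cube of side $CN^{-1/d}$ in the torus.

**Theorem 2.2 (Strong law for shifted classical sequences)** *For a classical sequence, every $f\in L^2(D)$ and every $\lambda>0$,*
$$\Pr\Big(\sup_N|A_Nf(s)|>\lambda\Big)\le C\lambda^{-2}\|f\|_2^2.\tag{1}$$
*Moreover $A_Nf(s)\to\int_Df$ almost surely.*

**Proof:** Convergence holds for continuous $f$, and (1) extends it to $L^2$ by density. To prove (1), we use probability measures $\nu_m$ on groups $G_m=\prod_j(b_j^{-p_j(m)}\mathbb Z/\mathbb Z)$, and the operators $T_mf(x)=\int f(x+y)\,d\nu_m(y)$.

- *Niederreiter-type case.* Replacing the $P_j$ by powers, we may assume that they all have the same degree $r$. Take $b_j=b$, $p_j(m)=rm$, and $\nu_m$ uniform on the $y_n$ with $n<b^{rm}$. Then $\sup_N|A_Nf|\le b^r\sup_mT_m|f|$.
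- *Halton case.* We may assume $d\ge2$, by adding a dummy coordinate. Put
$$z_{n,j}=\sum_{p\ge0}\lfloor n/b_j^p\rfloor\,b_j^{-p-1}.$$
From $n_p=\lfloor n/b_j^p\rfloor-b_j\lfloor n/b_j^{p+1}\rfloor$ we get $y_{n,j}=b_jn+(1-b_j^2)z_{n,j}$. The measure-preserving endomorphism $\Psi(x)=((1-b_j^2)x_j)_j$ thus sends $z_n$ to $y_n$. Replacing $f$ by $f\circ\Psi$, it suffices to prove (1) for $(z_n)$. Let $p_j(m)$ be the least $p\ge0$ with $b_j^p\ge2^m$, and let $\nu_m$ be uniform on the $z_n$ with $n<2^m$. The maximal function is at most $2\sup_mT_m|f|$.

In both cases lemma 2.5 below bounds $\sup_mT_m|f|$. Its hypotheses are checked in lemmas 2.7–2.9. □

Let $I_Nf(x)$ be the value of $f$ at the point of $x_0,\dots,x_{N-1}$ nearest to $x$ in the supremum norm, with ties broken by index.

**Theorem 2.3 (The nearest neighbor rule is universally consistent)** *For a shifted classical sequence and $f\in L^2(D)$, almost surely $\|I_Nf-f\|_1\to0$. In particular, for every measurable $f:D\to[0,1]$, almost surely $\int_D(I_Nf-f)^2\to0$.*

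**Proof:** Whatever the shift, each $x$ is within $CN^{-1/d}$ of a sample point. Each nearest neighbor cell therefore has measure at most $C/N$. For uniformly continuous $g$,
$$\|I_Nf-f\|_1\le C\,A_N|f-g|(s)+\|I_Ng-g\|_1+\|g-f\|_1 .$$
By theorem 2.2, the upper limit is almost surely at most $(C+1)\|f-g\|_1$. Let $g$ tend to $f$ along a sequence. □

The remaining lemmas measure a frequency by the complexity of its digits.

**Definition 2.4** *For $k\in\mathbb Z$ and a base $b$, let $[k]_p$ be the representative of $k$ modulo $b^p$ in $[-b^p/2,b^p/2)$, and let $\theta_p=[k]_p/b^p$. A position $p\ge1$ is a **break** of $k$ if $[k]_p\ne[k]_{p-1}$.*

*For $k\in\mathbb Z^d$, use base $b_j$ in coordinate $j$ and write $\theta_{j,p}$. Let $w(k)$ be the total number of breaks. Let $\Pi_t$ be the set of pairs $(j,p)$ such that $k_j$ has a break in $(p-t,p]$.*

Put $B=\max_jb_j$. We use three elementary facts.

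- At a break, $|\theta_p|\ge1/(2b)$. Since $b\theta_{p+1}\equiv\theta_p$ modulo 1,
$$\|\theta_{p+t}\|\ge b^{-t-1}/2\quad\text{if $p$ is a break and }t\ge0.\tag{2}$$
- Before the first break $\theta_p=0$, and between breaks $\theta_p$ is divided by $b$ at each step. Hence
$$\#\Pi_t\le w(k)\,t,\qquad\sum_{(j,p)\notin\Pi_t}|\theta_{j,p}|\le w(k)\,2^{-t}.\tag{3}$$
- We have $[k]_p-[k]_{p-1}=cb^{p-1}$ with $|c|\le b$. So $k\in\mathbb Z^d$ is a sum of at most $Bw(k)$ vectors $\pm b_j^p\mathbf u_j$, where the $\mathbf u_j$ are the unit vectors.

Consider groups $G_m$ as above, where each $p_j(m)$ is nondecreasing and unbounded, with $p_j(0)=0$. Let $K_m$ be the set of $k$ such that no $k_j$ has a break beyond $p_j(m)$. It represents each character of $G_m$ exactly once. Let $m(k)$ be the least $m$ with $k\in K_m$, and put $\hat\nu_m(k)=\int e_k\,d\nu_m$.

**Lemma 2.5 (A criterion on Weyl sums)** *Let $\nu_m$ be probability measures on $G_m$. Suppose that there are $C$ and $\delta\in(0,1)$ such that, for all $k\ne0$ and with $w=w(k)$:*

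- *(D) $|\hat\nu_m(k)|\le C\delta^w$ for all $m\ge m(k)$;*
- *(J) for each integer $t\ge1$, at most $C(w+t)^C$ values $m\ge m(k)$ satisfy $|\hat\nu_{m+1}(k)-\hat\nu_m(k)|>2^{-t}$.*

*Then $\Pr(\sup_m|T_mf|>\lambda)\le C'\lambda^{-2}\|f\|_2^2$.*

**Proof:** Let $E_m$ be the average over cosets of $G_m$. It is the conditional expectation on the σ-algebra $\mathcal F_m$ of $G_m$-invariant sets, which decreases with $m$. Put $c_m(k)=\hat\nu_m(k)1_{K_m}(k)$. Fourier inversion on each coset gives
$$T_mf=\sum_{w\ge0}T_m^wf,\qquad T_m^wf=\sum_{w(k)=w}c_m(k)\,e_k\,E_m(fe_{-k}).$$
Doob's inequality handles $T_m^0=E_m$. Fix $w\ge1$ and an integer $M$. Vectors below are indexed by $\{k\in K_M:w(k)=w\}$ and carry the Euclidean norm. For such a vector $v$, put $L_mv=\sum_kc_m(k)v_ke_k$.

*Step 1: constant coefficients.* We have $c_0(k)=0$. Group the increments of $c_m(k)$ by dyadic size. By (D) and (J),
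$$\sum_m|c_{m+1}(k)-c_m(k)|\le C\delta^w+C\sum_{t\ge1:\,2^{-t}<2C\delta^w}2^{-t}(w+t)^C\le V:=C\delta^{w/2}.$$

Fix $m'\le M$ and a coset of $G_{m'}$. The $e_k$ with $k\in K_{m'}$ are orthonormal on it. For $m_1<m_2\le m'$,
$$\|L_{m_2}v-L_{m_1}v\|_2^2\le V\sum_{m_1\le l<m_2}u_l,\qquad u_l=\sum_k|v_k|^2|c_{l+1}(k)-c_l(k)|,$$
and $\sum_lu_l\le V|v|^2$. By lemma 2.6 below and Hölder's inequality, there is $q>2$, independent of $w$, such that the $L^q$ norm of these differences is at most $\delta^{-w/4}$ times their $L^2$ norm.

We now apply Móricz's theorem [Mór76, Theorem 1]. It states that if $q>0$, $\alpha>1$, $S_0=0$, $u_l\ge0$, and $\mathbb E|S_{m_2}-S_{m_1}|^q\le(\sum_{m_1\le l<m_2}u_l)^\alpha$ for all $m_1<m_2$, then $\mathbb E\max_m|S_m|^q\le C_{q,\alpha}(\sum_lu_l)^\alpha$. With $\alpha=q/2$, it gives
$$E_{m'}\max_{m\le m'}|L_mv|^q\le(K|v|)^q,\qquad K=C\delta^{w/4}.\tag{4}$$
This remains true for $\mathcal F_{m'}$-measurable $v$, since such a $v$ is constant on each coset.

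*Step 2: a martingale of coefficients.* Put $a_m(k)=E_{\max(m,m(k))}(fe_{-k})$. Then $a_M,a_{M-1},\dots,a_0$ is a vector-valued martingale, and $T_m^wf=L_ma_m$.

The quantity $\|a_0(k)\|_2^2$ is the Fourier mass of $f$ on the class of frequencies that agree with $k$ on $G_{m(k)}$. These classes are disjoint. Indeed, suppose that those of $k$ and $k'$ meet, with $m(k)\le m(k')$. Then $[k'_j]_{p_j(m(k))}=k_j$ for all $j$. So $k'$ has the $w$ breaks of $k$ and no others, and $k'=k$. Therefore $\mathbb E|a_0|^2\le\|f\|_2^2$.

*Step 3: chaining.* For $i\ge0$ put $\pi_i(M+1)=0$. Going down from $m=M$, set $\pi_i(m)=a_m$ if $|a_m-\pi_i(m+1)|>2^{-i}\lambda$, and call this an update. Otherwise set $\pi_i(m)=\pi_i(m+1)$.

Thus $\pi_i(m)$ is $\mathcal F_m$-measurable and within $2^{-i}\lambda$ of $a_m$. Martingale increments between successive stopping times are orthogonal, so the expected number of updates is at most $4^i\lambda^{-2}\|f\|_2^2$.

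For $i\ge1$, put $Z_i=\max_m|L_m(\pi_i(m)-\pi_{i-1}(m))|$. The vector inside has norm at most $3\cdot2^{-i}\lambda$, and changes only at updates of level $i$ or $i-1$. The event that $m'$ is such an update belongs to $\mathcal F_{m'}$. Applying (4) on this event and summing over $m'$, we get
$$\mathbb EZ_i^q\le(3K2^{-i}\lambda)^q\cdot2\cdot4^i\lambda^{-2}\|f\|_2^2 .$$
Since $q>2$, the norms $\|Z_i\|_q$ decrease geometrically. Hence $\mathbb E(\sum_iZ_i)^q\le C(K\lambda)^q\lambda^{-2}\|f\|_2^2$.

By Doob's inequality, $\max_m|a_m|\le\lambda$ outside an event of probability at most $\lambda^{-2}\|f\|_2^2$. In that case $\pi_0\equiv0$, and $\max_m|L_ma_m|\le\sum_iZ_i$. Markov's inequality and $M\to\infty$ give
$$\Pr\Big(\sup_m|T_m^wf|>K\lambda\Big)\le C\lambda^{-2}\|f\|_2^2 .$$
Finally, apply this with $\delta^{-w/8}\lambda$ in place of $\lambda$, and sum over $w$. □

**Lemma 2.6 (Fourth moments)** *If a trigonometric polynomial $P$ has its frequencies in $\{k\in K_m:w(k)\le w\}$, then $\|P\|_4\le(8B)^{Bw/2}\|P\|_2$ on every coset of $G_m$.*

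**Proof:** By translation, it suffices to work on a group $G=\prod_j(b_j^{-l_j}\mathbb Z/\mathbb Z)$. Let $|k|$ be the word length in the dual group, for the generators $\pm b_j^p\mathbf u_j$. Since $|k|\le Bw(k)$, it is enough to prove
$$\Big\|\sum_ka_ke_k\Big\|_4^2\le\sum_k(8B)^{|k|}|a_k|^2.$$

We use induction on $\sum l_j$, the trivial group being clear. Say $l_1\ge1$. Multiplication of the first coordinate by $b_1$ is a map $\pi$ from $G$ onto the group with $l_1-1$ in place of $l_1$. Separating the letters $\pm\mathbf u_1$ in a shortest word for $k$ gives $e_k=e_{c\mathbf u_1}\cdot(e_{k'}\circ\pi)$, with $|c|<b_1$ and $|k|\ge|c|+|k'|$. Accordingly,
$$P=P_0\circ\pi+Z,\qquad Z=\sum_{0<|c|<b_1}e_{c\mathbf u_1}\cdot(P_c\circ\pi).$$

On each fibre of $\pi$, $Z$ has mean zero and $|Z|^2\le v^2:=2B\sum_{c\ne0}|P_c|^2$. The mean of $|P|^4$ on the fibre is therefore at most
$$|P_0|^4+6|P_0|^2v^2+4|P_0|v^3+v^4\le(|P_0|^2+4v^2)^2.$$
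By Minkowski's inequality, $\|P\|_4^2\le\|P_0\|_4^2+8B\sum_{c\ne0}\|P_c\|_4^2$. The induction hypothesis concludes. □

It remains to check (D) and (J). From now on $w=w(k)\ge1$, $m\ge m(k)$, and $\sigma=2(d-1)$. We number the coordinates so that $k_1$ has $w_1\ge w/d$ breaks.

**Lemma 2.7 (Weyl sums of Niederreiter-type sequences)** *The measures $\nu_m$ of a Niederreiter-type sequence satisfy (D) and (J).*

**Proof:** Let $\ell_{j,p}(n)$ be the $p$-th digit of $y_{n,j}$, which is a linear form in $n$. For $x\in\{0,\dots,b-1\}$, put $\gamma_\theta(x)=e(\theta x)$. Then $\hat\nu_m(k)$ is the mean over $V_{rm}$ of $g_1\cdots g_d$, where $g_j=\prod_p\gamma_{\theta_{j,p}}\circ\ell_{j,p}$.

For (J), keep only the factors in $\Pi_{t'}$, with $t'=t+w+b+3$. By (3), the error is at most $2\pi bw2^{-t'}<2^{-t-1}$. The mean of the truncated product depends only on the image of $V_{rm}$ in $\mathbb F^{\Pi_{t'}}$. These images are increasing subspaces, so they change at most $wt'$ times.

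For (D), fix a power $Q\ge2r$ of $b$. Let $I$ be the set of multiples of $Q$ in $[0,m-2]$. For $j\ge2$, define the subspaces
$$U_j=\bigoplus_{i\in I}P_j^iV_r,\qquad U_j'=\bigoplus_{i\in I}P_j^{i+1}V_r.$$
Let $h$ consist of $\sigma$ independent uniform elements $h_j\in U_j$ and $h_j'\in U_j'$.

- *Differencing removes $g_2,\dots,g_d$.* For a subspace $U$, Cauchy–Schwarz gives $|\mathbb E_ng|^2\le\mathbb E_{u\in U}|\mathbb E_n\Delta_ug|$. The function $g_j$ is a product of functions of single $P_j$-digits, and $h_j,h_j'$ affect disjoint sets of these digits. So $\Delta_{h_j}\Delta_{h_j'}g_j=1$. The digits $\ell_{1,p}(n)$, $p\le rm$, are independent and uniform. Hence
$$|\hat\nu_m(k)|^{2^\sigma}\le\mathbb E_h\prod_{p\le rm}\big|\mathbb E_{x\in\mathbb F}\Delta_{\ell_{1,p}(h)}\gamma_{\theta_{1,p}}(x)\big|.\tag{5}$$

- *The shifts have independent digits.* For $0<i\in I$, the polynomial $P_j^i-P_1^i=(P_j^{i/Q}-P_1^{i/Q})^Q$ has degree at most $ri-Q$. So for $i\in I$ and $A\in V_{2r}$, the $i$-th $P_1$-digit of $AP_j^i$ is $A\bmod P_1$. By coprimality, this digit is a bijection on both $P_j^iV_r$ and $P_j^{i+1}V_r$. These two spaces do not affect the digits of index $i+Q$ or more. Thus $u\mapsto(u^{(1,i)})_{i\in I}$ is block triangular and bijective on each $U_j$ and $U_j'$. Keeping only the positions $ri+1$ in (5), we obtain
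$$|\hat\nu_m(k)|^{2^\sigma}\le\prod_{i\in I}\kappa(\theta_{1,ri+1}),\qquad\kappa(\theta)=\mathbb E_{u\in\mathbb F^\sigma}|\mathbb E_x\Delta_u\gamma_\theta(x)|.$$

- *If $\kappa(\theta)=1$, then $b^\sigma\theta\in\mathbb Z$.* Let $\varphi(x)=\theta x\bmod1$ on $\{0,\dots,b-1\}$, and let $\partial$ be the cyclic difference operator. Taking $u=(1,\dots,1)$ shows that $\partial^{\sigma+1}\varphi=0$. From $(1+\partial)^b=1$ we get $b\partial\in\partial^2\mathbb Z[\partial]$, hence $b^\sigma\partial\in\partial^{\sigma+1}\mathbb Z[\partial]$. Therefore $b^\sigma\theta\equiv b^\sigma\partial\varphi(0)=0$.

By compactness, $\kappa\le\kappa_0<1$ on the set where $\|b^\sigma\theta\|\ge b^{-Qr}/2$. For all but a bounded number of breaks $p$ of $k_1$, some $i\in I$ has $ri+1\in[p+\sigma,p+\sigma+Qr)$. By (2), its factor is at most $\kappa_0$. Each $i$ serves at most $Qr$ breaks, and (D) follows. □

In the Halton case, $\hat\nu_m(k)$ is the mean over $0\le n<N=2^m$ of $g_1\cdots g_d$, where
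$$g_j(n)=e\Big(\sum_{p\ge0}\theta_{j,p+1}\lfloor n/b_j^p\rfloor\Big).$$
This formula defines $g_j$ on all of $\mathbb Z$; digits of negative integers are understood $b_j$-adically. When only finitely many digits of $n$ vary, $g_j(n)$ is a product of unimodular functions of the single digits.

**Lemma 2.8 (Halton sums have few jumps)** *The Halton measures $\nu_m$ satisfy (J).*

**Proof:** We have $\lfloor n/b_j^p\rfloor=\lfloor(n+\frac12)/b_j^p\rfloor$. So, up to a unimodular constant and for some $\alpha\in[0,1)$,
$$g_1\cdots g_d(n)=e(\alpha n)\prod_{j,\,p\ge1}e\big(-\theta_{j,p}\{(n+\tfrac12)/b_j^{p-1}\}\big).$$

- Keep the $R\le wt'$ factors in $\Pi_{t'}$, with $t'=t+w+5$. By (3), the error is at most $2^{-t}/8$.
- Replace each function $x\mapsto e(-\theta\{x\})$ by its Fejér mean of order $H$. This mean has modulus at most 1, and its error is $O(H^{-1/3})$ where $\|x\|\ge H^{-1/3}$.
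- The retained positions satisfy $b_j^{p-1}\le B^{t'}N$, since $m\ge m(k)$. So the proportion of $n<N$ with $\|(n+\frac12)/b_j^{p-1}\|<H^{-1/3}$ is at most $4H^{-1/3}(1+B^{t'})$. For some $H=2^{O(w+t)}$, the mean error of all the replacements is at most $2^{-t}/8$.

Thus, for all $m\ge m(k)$, $\hat\nu_m(k)$ is within $2^{-t}/4$ of $\sum_\beta c_\beta\chi_m(\beta)$, where $\chi_m(\beta)=\mathbb E_{n<2^m}e(\beta n)$. The sum has $(2H+1)^R$ terms, with $|c_\beta|\le1$ and $|\beta|\le\frac12$. Neither $c_\beta$ nor $\beta$ depends on $m$.

We have $|\chi_{m+1}(\beta)-\chi_m(\beta)|\le C\min(2^m|\beta|,(2^m|\beta|)^{-1})$. So a jump larger than $2^{-t}$ forces $\big|m+\log_2|\beta|\big|\le C(w+t)^3$ for some $\beta\ne0$.

Each $\beta$ is an integer combination of the $R+2$ numbers $1,\alpha,b_j^{1-p}$, with coefficients bounded by $RH+2$. By Cramer's rule, any $R+3$ of the $\beta$ satisfy a nontrivial integer relation with coefficients bounded by $H'=((R+2)(RH+2))^{R+2}$. There cannot therefore be $R+3$ nonzero values $|\beta|$ with all successive ratios larger than $(R+2)H'$.

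The numbers $\log_2|\beta|$ are thus covered by $R+2$ intervals of length $\log_2((R+2)H')$. This leaves polynomially many $m$ in terms of $w+t$. □

**Lemma 2.9 (Halton sums decay)** *The Halton measures $\nu_m$ satisfy (D).*

**Proof:** We again remove $g_2,\dots,g_d$ by differencing, but carries must now be controlled. Write $b=b_1$ and $\theta_p=\theta_{1,p}$. Fix an integer $v$ with $b^{-v}\le1/(8\sigma)$. Call a position $P$ *favourable* for $h\in\mathbb Z^\sigma$ if all components of $h/b^P$ have fractional parts in $[\frac1{4\sigma},\frac1{2\sigma}]$.

*Step 1: favourable positions give cancellation.* Let $v\le P_1<\dots<P_W$ have gaps larger than $v+2$, and suppose that $\|\theta_{P_l+2}\|\ge\eta>0$ for all $l$. Let $\Gamma(h)$ be the number of favourable $P_l$. We claim that, for some $\varepsilon(\eta)\in(0,\frac12]$,
$$|\mathbb E_{n<N}\Delta_hg_1(n)|\le(1-\varepsilon(\eta))^{\Gamma(h)}+b^{P_W+2}/N.\tag{6}$$

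It suffices to obtain the first term when the digits of $n$ in positions $0,\dots,P_W+1$ are uniform and the others are fixed. For $\omega\in\{0,1\}^\sigma$, consider the carries
$$\mathbf c_p(\omega)=\lfloor(n+\omega\cdot h)/b^p\rfloor-\lfloor n/b^p\rfloor-\lfloor\omega\cdot h/b^p\rfloor .$$
The vector $\mathbf c_{p+1}$ is a function of $\mathbf c_p$ and the digit $n_p$, so $(\mathbf c_p)$ is a Markov chain. Up to a constant, the phase of $\Delta_hg_1$ is
$$\sum_p\theta_{p+1}\sum_\omega(-1)^{\sigma-|\omega|}\mathbf c_p(\omega).$$
Let $\Phi_l$ be the part of this sum with $P_l-v<p\le P_l+1$. Condition on all carries outside these ranges. The Markov property bounds the modulus of the mean by $\mathbb E\prod_l\rho_l$, where
$$\rho_l=\big|\mathbb E[e(\Phi_l)\mid\mathbf c_{P_l-v},\mathbf c_{P_l+2}]\big|.$$

Let $P=P_l$ be favourable, and fix the residue $n^*\in[0,b^{P-v})$ of $n$. For $X=1$ and for $X=b$, consider the pair of residues modulo $b^{P+2}$
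$$Xb^P+n^*,\qquad Xb^P-b^{P-v}+n^*.$$
For $\omega\neq0$, the integer $\lfloor(n+\omega\cdot h)/b^P\rfloor$ is the same for both members of a pair. In particular, both members give the same $\mathbf c_{P+2}$.

The terms $p\le P$ of $\Phi_l$ depend only on $n\bmod b^P$, so they change by the same amount within the two pairs. The term $p=P+1$ changes by $0$ if $X=1$, and by $\pm\theta_{P+2}$ if $X=b$. In one of the pairs, the two values of $\Phi_l$ therefore differ by at least $\eta/2$ modulo 1. Consequently
$$\mathbb E[\rho_l\mid n^*]\le1-2b^{-v-2}\big(1-\cos(\pi\eta/2)\big).$$
The earlier $\rho_{l'}$ are determined by $n^*$, so successive conditioning proves (6).

*Step 2: choice of step sizes.* Put $\Omega=(9\sigma)!$. Call an integer $\tau$ *active* at $P$ if $\|\Omega\tau/b^P\|\ge1/(2B)$. If $\Omega\xi\notin\mathbb Z$, the nonnegative multiples of $\xi$ meet every open arc of length $1/(8\sigma)$. By compactness, there is an integer $a\ge2$ such that, for all active $\tau$, the points $u\tau/b^P$ with $0\le u<a$ already meet every such arc.

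For $i\ge0$, put $\varepsilon_i=a^{-\sigma}\varepsilon(b^{-i-3}/2)$. Choose nondecreasing integers $L(i)$ with $2^{L(i)}\ge a$ and
$$\Lambda_i^{4^d}(1-\varepsilon_i)<1,\qquad\text{where }\Lambda_i=\big(1+a^{2^{\sigma+2}+1}2^{-L(i)}\big)^2.\tag{7}$$
Then choose $0=i_1<\dots<i_d$ with $b^{i_{t+1}-i_t}>B^{L(i_t)}$.

We claim that for every large $p$, some $i\in\{i_1,\dots,i_d\}$ has the following property:

> For each $j\ge2$, there are two powers $\tau,\tau'$ of $b_j$ in $[b^p/C,Cb^p]$, both active at $p+i$, with $\tau'\ge b_j^{L(i)}\tau$.

Fix $j$, and write $\beta=b_j$ and $\xi(q,i)=\Omega\beta^q/b^{p+i}$. Define $q(i)$ by $\xi(q(i),i)\in(\frac1{2\beta},\frac12]$, so that $\beta^{q(i)}$ is active at $p+i$. Let $q^*=q(0)+Q$, with $Q$ a large constant. Say that $j$ *fails* at $i$ if no exponent $q\in[q(i)+L(i),q^*]$ gives a power active at $p+i$.

If $j$ fails at $i$, then $\|\xi(q,i)\|<1/(2\beta)$ on this range. Increasing $q$ by one then multiplies both the nearest integer and the distance to it by $\beta$. So $\xi(q,i)$ is within $\beta^{q-q^*}$ of $M\beta^{q-q(i)-L(i)}$, for some integer $1\le M\le\beta^{L(i)}$.

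Suppose that $j$ also fails at a later $i'$ of the list, and take $q=q(i')+L(i')$. Then $\xi(q,i')$ is within $\beta^{q-q^*}$ both of an integer and of $M\beta^{q-q(i)-L(i)}/b^{i'-i}$. The latter is not an integer, since $\beta$ is coprime to $b$ and $M<b^{i'-i}$. Hence $b^{-i'}\le2\beta^{q-q^*}$. As $q-q(0)$ is bounded independently of $p$, this is false for large $Q$.

Each of the $d-1$ values of $j$ thus fails at most once in a list of length $d$. This proves the claim.

*Step 3: the random shifts.* Let $R_0$ be a large constant. Among the lower half of the breaks of $k_1$, take those whose rank is a multiple of $R_0$. Keep those with the most frequent value of $i$ in step 2. Call them $p^{(1)}<\dots<p^{(W)}$, and let $\tau_{j,l},\tau'_{j,l}$ be the associated powers.

We have $W\ge w/C-1$, and we may assume that $W$ is large. At least $W$ breaks lie above $p^{(W)}$, so $b^{p^{(W)}}\le C2^{-W}N$. All shifts and periods below are therefore $O(2^{-W}N)$.

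Put $U_j=\sum_lu_{j,l}\tau_{j,l}$ and $U_j'=\sum_lu'_{j,l}\tau'_{j,l}$, with independent coefficients uniform on $\{0,\dots,a-1\}$. Let $h_j$ be the difference of two independent copies of $U_j$, and define $h'_j$ likewise. Write $h_{>j}$ for the tuple of all $h_{j'},h'_{j'}$ with $j'>j$, and put
$$S_j=2^{-W}+\mathbb E_{h_{>j}}\big|\mathbb E_{n<N}\Delta_{h_{>j}}(g_1\cdots g_j)(n)\big|.$$

Let $h=h_{>1}$ and $P_l=p^{(l)}+i$. Reveal the coefficients from $l=W$ downwards. Given those of index above $l$, the terms of index at least $l$ put every component of $h/b^{P_l}$ in the arc $(\frac5{16\sigma},\frac7{16\sigma})$ with probability at least $a^{-\sigma}$. For $R_0$ large, the terms of lower index contribute at most $1/(16\sigma)$, so $P_l$ is then favourable. By (2) and (6),
$$S_1\le C(1-\varepsilon_i)^W.\tag{8}$$

*Step 4: removal of one base.* We show that
$$S_j^4\le C\Lambda_i^WS_{j-1}\qquad(2\le j\le d).\tag{9}$$
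Fix $h_{>j}$. Put $\gamma=\Delta_{h_{>j}}g_j$ and $G=\Delta_{h_{>j}}(g_1\cdots g_{j-1})$. The function $\gamma(n)$ is a product of values of $g_j$ or $\bar g_j$ at no more than $2^\sigma$ translates of $n$.

To each power $\tau_{j,l}$ or $\tau'_{j,l}$, attach the block of $L(i)$ digits in base $b_j$ that starts at its position. For $R_0$ large, these $2W$ blocks are disjoint. Call a block *bad* for $n$ if its value is at least $b_j^{L(i)}-a$ in one of the translates. Let $Z(n)$ be the number of bad blocks.

For a single translate and over a full period, blocks are bad independently, each with probability at most $a2^{-L(i)}$. Hölder's inequality over the translates gives $\mathbb E_{n<N}a^{4Z(n)}\le2\Lambda_i^W$.

When $U_j+U_j'$ is added, no carry leaves a good block. So once the coefficients of the bad blocks are fixed, each remaining coefficient affects only its own block. It follows that $\gamma(n+U_j+U'_j)$ is a sum of $a^{Z(n)}$ products $\phi(U_j)\psi(U'_j)$, with $|\phi|,|\psi|\le1$.

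Two applications of Cauchy–Schwarz give $|\mathbb E\,\phi(U_j)\psi(U_j')G(n+U_j+U_j')|^4\le Y(n)$, where
$$Y(n)=\mathbb E\,G(n+U_j+U_j')\,\overline{G(n+\tilde U_j+U_j')}\;\overline{G(n+U_j+\tilde U_j')}\,G(n+\tilde U_j+\tilde U_j')\ge0$$
and tildes denote independent copies. Translating the range of $n$ costs $O(2^{-W})$. Hence
$$|\mathbb E_n\gamma G|\le\mathbb E_n\big[a^{Z(n)}Y(n)^{1/4}\big]+C2^{-W},\qquad\mathbb E_nY\le\mathbb E_{h_j,h'_j}|\mathbb E_n\Delta_{h_j}\Delta_{h'_j}G|+C2^{-W}.$$
By Hölder's inequality, $(\mathbb E_n[a^ZY^{1/4}])^4\le\mathbb E_na^{4Z}\cdot\mathbb E_nY$. Averaging over $h_{>j}$ with Jensen's inequality proves (9).

Combining (8) and (9),
$$|\hat\nu_m(k)|^{4^{d-1}}\le S_d^{4^{d-1}}\le C\big(\Lambda_i^{4^d}(1-\varepsilon_i)\big)^W.$$
Since $i$ ranges over a fixed finite list, (7) gives (D). □

## 3 Application to stochastic dynamic programming

In the backward scheme of [TGM], the target at time $t$ is computed from the function learnt at time $t+1$. If the sample is reused, the target depends on the shift, and theorem 2.3 does not apply directly. One shift nevertheless suffices for the whole computation.

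Consider a finite horizon $T$, a finite set of actions $u$, bounded measurable costs $c_t(x,u)$, and jointly measurable transition densities $p_t(x,u,z)$ on $D$. Put
$$\mathcal B_tv(x)=\min_u\Big\{c_t(x,u)+\int_Dv(z)\,p_t(x,u,z)\,dz\Big\}.$$
The value functions are $V_T=0$ and $V_t=\mathcal B_tV_{t+1}$. The learnt ones are $V^N_T=0$ and $V_t^N=I_N(\mathcal B_tV_{t+1}^N)$. The same $N$ shifted classical points are used at every step.

**Theorem 3.1 (One shift for all time steps)** *Almost surely, $\|V_t^N-V_t\|_2\to0$ for every $t$.*

**Proof:** All these functions are bounded by a constant $R$, so it suffices to prove convergence in $L^1$. We argue backwards in $t$. For an integer $K$, put
$$r_K(x)=\max_u\int_Dp_t(x,u,z)\,1_{\{p_t(x,u,z)>K\}}\,dz.$$
Then $|\mathcal B_tV^N_{t+1}-V_t|\le K\|V^N_{t+1}-V_{t+1}\|_1+2Rr_K$ everywhere. Since $I_N$ is linear, positive and preserves constants,
$$\|V_t^N-V_t\|_1\le K\|V^N_{t+1}-V_{t+1}\|_1+2R\|I_Nr_K\|_1+\|I_NV_t-V_t\|_1 .$$
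The functions $r_K$ and $V_t$ do not depend on the shift. By theorem 2.3 and the induction hypothesis, the upper limit is almost surely at most $2R\|r_K\|_1$. This tends to 0 as $K\to\infty$, by dominated convergence. □

## 4 Conclusion

For the Halton, Sobol', Faure and prime-base Niederreiter sequences, the recommendation of [TGM] is correct.

- One random shift gives the strong law in $L^2$, universal consistency of the nearest neighbor rule, and consistent dynamic programming when transitions have densities.
- The strong law comes from the digit structure of the points. Small discrepancy and dispersion do not guarantee it.

Two questions remain open.

- We do not know whether the strong law holds in $L^p$ for $1\le p<2$. For nested scrambling it is known for all $p>1$ [OR21].
- Lemma 2.5 applies to other point sets in nested grids, but we have not checked its hypotheses for constructions such as the Niederreiter–Xing sequences.
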